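# Relational and probabilistic consequences of labeled directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A directed acyclic graph (DAG) implies the same conditional independencies whether its models are probability distributions or teams, that is, database relations. We ask whether this remains true for labeled DAGs (LDAGs), which also encode context-specific independence (CSI), and show that it does not. We consider regular maximal LDAGs with fixed finite outcome spaces, where edges that vanish in the same context are understood to vanish jointly. Call a value spare if the labels can be written without mentioning it. CSI-separation is complete for distributions if every variable has one spare value, and for teams if every variable has two. Both bounds are sharp. For a fixed outcome space, a fixed set of constants allowed in labels, and a fixed in-degree bound of at least two, we obtain a dichotomy: team implication is in P if at least two values are not constants, and is $\Pi_2^p$-complete otherwise. Hardness holds for a class with a single kind of label, on which probabilistic implication is in P. Without the degree bound, team implication for this class is coNEXP-complete for binary variables, but remains $\Pi_2^p$-complete for three or more values.

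## 1. Introduction

The graph of a Bayesian network records conditional independence (CI) statements, and $d$-separation identifies all of their consequences [2]. Some independencies hold only when certain variables take certain values [3]. Labeled directed acyclic graphs (LDAGs) [4] record such context-specific independence (CSI) by attaching to an edge the contexts in which it has no effect.

Independence also has a meaning that involves no probabilities. Two sets of variables are independent in a relation if their values can be combined freely. This is the embedded multivalued dependency of database theory and the independence atom of team semantics [6]. For DAGs the two readings have exactly the same consequences [5]. Corander, Hyttinen, Kontinen, Pensar and Väänänen state this as Theorem 19 of [1], and go on to introduce CSI-atoms, the team counterpart of CSI statements. An LDAG can therefore be read in both ways. Do the two readings still have the same consequences?

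The introductory example of [1], observed for two years, shows that they do not.

**Example 1.** A person's profession $Q$ is either farmer or clerk. The income $I_k$ in year $k\in\{1,2\}$ has as parents $Q$ and the weather $W_k$, and the edge $W_k\to I_k$ carries the label *Clerk*. Consider the statement
$$W_1\perp W_2\mid I_1,I_2. \tag{1}$$

It holds in every team that obeys the graph. Take two rows with the same incomes. If one of them describes a clerk, its weather values can be replaced by those of any other rows. If both describe farmers, the first year of one can be combined with the second year of the other.

For distributions, (1) can fail. Let $Q,W_1,W_2$ be independent and uniform, the weather being good or bad. Let the income be high with probability $1/2$ for a clerk, and with probability $3/4$ or $1/4$ for a farmer in good or bad weather. Given two high incomes, the table of $(W_1,W_2)$ is proportional to $\left(\begin{smallmatrix}13&7\\7&5\end{smallmatrix}\right)$, which has rank two.

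In this article we determine which restrictions on the constants in labels rule out this phenomenon, and what it costs computationally. Section 2 fixes the two semantics. Section 3 shows that CSI-separation is complete for distributions when each variable has one value that the labels do not mention, and for teams when each has two. For instance, (1) stops being a team consequence once a second weather-dependent profession is allowed. Section 4 studies LDAGs whose only labels are of the kind in Example 1, which we call gate LDAGs. Table 1 summarizes the results for them.

*Table 1: The implication problem for gate LDAGs with outcome space $D$.*

| | $\lvert D\rvert=2$ | $\lvert D\rvert\ge 3$ |
|---|---|---|
| Distributions | in P | in P |
| Teams, fixed in-degree bound $\ge 2$ | $\Pi_2^p$-complete | $\Pi_2^p$-complete |
| Teams, unbounded in-degree | coNEXP-complete | $\Pi_2^p$-complete |

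As for earlier work, relational and probabilistic implication are known to differ for arbitrary sets of CI statements [7]; Hannula [8] compares them in a common semiring framework. Our premises come from a single acyclic graph, where the two agree in the absence of labels. Probabilistic implication for general LDAGs is shown to be coNP-hard in [1], following an idea from [11]. We borrow the chains of labeled edges used there, but apply them in a class whose probabilistic problem is easy. The parity construction in Theorem 9 adapts the completeness argument of Geiger and Pearl [10]. The role of unmentioned values has a precedent for conditional functional dependencies, where attributes with finite domains make implication intractable [9].

## 2. Two semantics for labeled graphs

### 2.1. LDAGs and their local statements

Let $G=(\Delta,E)$ be a DAG whose nodes $\Delta=\{1,\dots,n\}$ are numbered in topological order. Node $j$ has a parent set $\Pi_j$ and a variable $X_j$ with a finite outcome space $\mathcal X_j$ of size at least two. We identify nodes with their variables.

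An LDAG $G_L$ gives each edge $(i,j)$ a possibly empty label $\mathcal L_{(i,j)}\subseteq\mathcal X_{\Pi_j\setminus\{i\}}$. As an input, a label is an explicit list. For $\pi\in\mathcal X_{\Pi_j}$, we write $\pi_{-i}$ for $\pi$ without coordinate $i$. Changing coordinate $i$ of $\pi$ is a *legal move* if $\pi_{-i}\in\mathcal L_{(i,j)}$. We write $\pi\sim_j\pi'$ if legal moves lead from $\pi$ to $\pi'$.

Following [1, 4], all LDAGs are assumed to be regular and maximal. *Regular* means that no label is the whole space. *Maximal* means that $\pi_{-i}\in\mathcal L_{(i,j)}$ whenever all configurations obtained from $\pi$ by varying coordinate $i$ are $\sim_j$-equivalent.

A *CSI statement* has the form
$$X_A\perp X_B\mid X_C=e_C,\ X_S \tag{2}$$
with $A,B,C,S$ disjoint. A distribution satisfies it if $X_A$ and $X_B$ are independent given each event $X_C=e_C,\ X_S=e_S$ of positive probability. When $C=\emptyset$, it is a CI statement.

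An edge $(i,j)$ *vanishes* in the context $e_C$ if its label contains every configuration of $\Pi_j\setminus\{i\}$ compatible with $e_C$. Deleting these edges from $G$ gives $G(e_C)$. Statement (2) is *CSI-separated* if $C\cup S$ $d$-separates $A$ from $B$ in $G(e_C)$. This can be tested in polynomial time.

**Definition 1 (Local statements).** The set $I(G_L)$ consists of

- (L1) $X_j\perp X_{\{1,\dots,j-1\}\setminus\Pi_j}\mid X_{\Pi_j}$, for every $j$;
- (L2) $X_j\perp X_B\mid X_{\Pi_j\setminus B}=f$, whenever $B\subseteq\Pi_j$ and all edges from $B$ to $j$ vanish in the context $f$.

The set $I_{loc}(G_L)$ of [1] lists (L2) only for $|B|=1$. The other instances follow for positive distributions, and the CSI-rule of [1] uses them as assumptions. We include them because the intersection axiom can fail in the presence of zeros. The two sets coincide if each node has at most one incoming edge with a nonempty label, as in Example 1 and all our lower bounds.

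### 2.2. Teams

A *team* is a nonempty set $T\subseteq\mathcal X_\Delta$, whose elements are called *rows*.

**Definition 2 (Team satisfaction).** A team $T$ satisfies (2) if, for all $u,v\in T$ with $u_C=v_C=e_C$ and $u_S=v_S$, there is $w\in T$ with
$$w_A=v_A,\qquad w_B=u_B,\qquad w_{C\cup S}=u_{C\cup S}.$$
We call such a $w$ a *mixture* of $u$ and $v$.

This is the CSI-atom of [1, Proposition 28]. We write $G_L\models_p\varphi$ if every distribution satisfying $I(G_L)$ satisfies $\varphi$. The relation $G_L\models_t\varphi$ is defined in the same way for teams.

A *table* for node $j$ is a map $R_j$ from $\mathcal X_{\Pi_j}$ to nonempty subsets of $\mathcal X_j$, the *allowed values*. Tables for all nodes *generate* the team of all $x$ with $x_j\in R_j(x_{\Pi_j})$ for every $j$. An assignment that is defined on a set closed under parents, and obeys the tables there, can always be extended to a row.

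**Lemma 3.** *A team satisfies (L1) if and only if it is generated by tables. It then satisfies a statement (L2) if and only if $R_j(x_{\Pi_j})$ is the same for all rows $x$ extending $f$. In particular, tables that are constant on $\sim_j$-classes generate a team satisfying $I(G_L)$.*

*Proof.* For a row $x$, consider the set of values of $X_j$ that follow the prefix $(x_1,\dots,x_{j-1})$ in the team. In a generated team, this set is $R_j(x_{\Pi_j})$. Statement (L1) says that it depends only on $x_{\Pi_j}$. If so, use it to define $R_j$, making arbitrary choices at configurations that do not occur. Induction on prefixes shows that these tables generate the team.

The second claim is now a restatement of Definition 2. The third follows because all parent configurations extending $f$ are $\sim_j$-equivalent. □

**Proposition 4 (Soundness).** *If $\varphi$ is CSI-separated, then $G_L\models_p\varphi$. If $G_L\models_p\varphi$, then $G_L\models_t\varphi$.*

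*Proof.* The first claim is the usual soundness argument [3, 11]. Let $\varphi$ be (2), and let $P$ satisfy $I(G_L)$. By (L2), on configurations extending $e_C$, the conditional distribution of $X_j$ given its parents depends only on the parents in $G(e_C)$, wherever it is defined. Hence $P$ agrees on these configurations with a distribution that factorizes over $G(e_C)$. Soundness of $d$-separation gives $\varphi$.

For the second claim, let $T$ satisfy $I(G_L)$. Draw each $X_j$ uniformly from $R_j(X_{\Pi_j})$. The resulting distribution has support $T$, and satisfies $I(G_L)$ by Lemma 3. It therefore satisfies $\varphi$. Given $u,v$ as in Definition 2, independence gives positive probability to the set of their mixtures. □

## 3. Completeness of CSI-separation

In this section we give conditions under which the implications of Proposition 4 can be reversed.

### 3.1. Spare values and active trails

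**Definition 5 (Spare value).** A value of $X_k$ is *spare* if, whenever a configuration in a label gives this value to $X_k$, every configuration obtained from it by changing $X_k$ also belongs to that label.

Equivalently, the labels can be written with the wildcard $*$ so that the value never appears in position $k$. In Example 1, farmer is spare and clerk is not. We use the following observation repeatedly.

**Lemma 6.** *Suppose that every coordinate $x_k$ of $x\in\mathcal X_\Delta$ is spare or satisfies $k\in C$ and $x_k=e_k$. If $x_{\Pi_j\setminus\{i\}}\in\mathcal L_{(i,j)}$, then $(i,j)$ vanishes in $e_C$.*

*Proof.* Changing the spare coordinates one at a time, we reach any configuration compatible with $e_C$ without leaving the label. □

Fix a DAG $H$ and a set $Z$ of nodes. Let $\mathrm{an}(j)$ be the set of nodes outside $Z$ from which $j$ is reachable by a directed path, possibly of length zero, that avoids $Z$ except perhaps at $j$.

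**Lemma 7.** *Suppose that $Z$ does not $d$-separate $A$ from $B$ in $H$. Then there are $m\ge1$, distinct nodes $t_0\in A$, $t_1,\dots,t_{m-1}\in Z$, $t_m\in B$, and distinct nodes $y_1,\dots,y_m\notin Z$, such that*
$$y_k\in\mathrm{an}(t_l)\iff l\in\{k-1,k\}.$$
*Moreover, the sets $Y(j)=\mathrm{an}(j)\cap\{y_1,\dots,y_m\}$ satisfy $Y(y_k)=\{y_k\}$. For every other node $j$, the set $Y(j)$ is the union of the sets $Y(i)$ over the parents $i\notin Z$ of $j$.*

*Proof.* Take an active trail from $A$ to $B$. List its first node, its colliders, and its last node. Replace each collider by the first node of $Z$ on a directed path from it to $Z$. Consecutive nodes of the resulting sequence have intersecting sets $\mathrm{an}$.

Choose a shortest sequence $t_0\in A$, $t_1,\dots,t_{m-1}\in Z$, $t_m\in B$ with this property. Its nodes are distinct, and nonconsecutive ones have disjoint sets $\mathrm{an}$. Pick $y_k\in\mathrm{an}(t_{k-1})\cap\mathrm{an}(t_k)$. This gives the displayed equivalence, and hence the $y_k$ are distinct.

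If $y_l\in\mathrm{an}(y_k)$, then $y_l$ lies in both $\mathrm{an}(t_{k-1})$ and $\mathrm{an}(t_k)$, so $l=k$. The last claim follows from the definition of $\mathrm{an}$. □

### 3.2. Distributions

**Theorem 8.** *Suppose that every variable of $G_L$ has a spare value. Then $G_L\models_p\varphi$ if and only if $\varphi$ is CSI-separated. If $\varphi$ is not CSI-separated, there is a strictly positive counterexample.*

*Proof.* Let $\varphi$ be (2), and suppose that it is not CSI-separated. Put $H=G(e_C)$ and $Z=C\cup S$, and apply Lemma 7. Let $x^*$ equal $e_C$ on $C$ and take a spare value at every other node. We first show that, for $\pi\in\mathcal X_{\Pi_j}$ compatible with $e_C$,
$$\pi\sim_j x^*_{\Pi_j}\iff \pi_i=x^*_i\text{ for every parent $i$ of $j$ in }H. \tag{3}$$

If the right side holds, the remaining coordinates outside $C$ can be changed by legal moves. Conversely, suppose that legal moves lead from $x^*_{\Pi_j}$ to $\pi$, and that $\pi_i\ne x^*_i$. Then $i\notin C$. Let $\pi'$ be the configuration at which coordinate $i$ is first changed, so that $\pi'_{-i}\in\mathcal L_{(i,j)}$.

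All earlier moves were made with the spare value $x_i^*$ at coordinate $i$. They therefore remain legal with any other value there. Consequently, all configurations obtained from $x^*_{\Pi_j}$ by varying coordinate $i$ are equivalent. By maximality and Lemma 6, the edge $(i,j)$ is absent from $H$. This proves (3).

Given $\alpha_j,\beta_j\in[0,1]$, let $X_j=x_j^*$ with probability $\alpha_j$ if $X_{\Pi_j}\sim_jx^*_{\Pi_j}$, and with probability $\beta_j$ otherwise. Divide the remaining probability evenly among the other values. Every distribution defined in this way satisfies $I(G_L)$. Choose
$$(\alpha_j,\beta_j)=\begin{cases}(1/2,\,0)&j\in\{y_1,\dots,y_m\},\\(1,\,0)&\text{for other }j\notin Z,\\(1,\,1/2)&j\in\{t_1,\dots,t_{m-1}\},\\(1/2,\,1/2)&\text{for other }j\in Z.\end{cases}$$

Let $\eta_j$ be the indicator of $X_j=x_j^*$, put $\xi_k=\eta_{y_k}$, and condition on $X_Z=x_Z^*$. By (3) and Lemma 7, for $j\notin Z$ the indicator $\eta_j$ is the product of the $\xi_k$ with $y_k\in Y(j)$. In particular, $\eta_{t_0}=\xi_1$ and $\eta_{t_m}=\xi_m$.

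Each $y_k$ contributes a factor $1/2$ to the joint probability, and each $t_k\in Z$ contributes $(1+\xi_k\xi_{k+1})/2$. The factors of the other nodes of $Z$ are constant. Hence the table of $(\eta_{t_0},\eta_{t_m})$ is a positive multiple of
$$\begin{pmatrix}1&1\\1&2\end{pmatrix}^{m-1}.$$
This matrix is nonsingular, so $\varphi$ fails.

The determinant of the table $P(\eta_{t_0},\eta_{t_m},X_Z=x^*_Z)$ is continuous in the parameters. It remains nonzero when they are moved slightly into $(0,1)$, which gives a strictly positive counterexample. □

The hypothesis cannot be dropped, by [1, Example 3]. Under it, the labels add no CI statement to the probabilistic consequences of the underlying DAG. Theorem 8 also confirms Conjecture 1 of [1] for this class, with the local statements read as in Definition 1.

### 3.3. Teams

**Theorem 9.** *Suppose that every variable of $G_L$ has two spare values. Then the following are equivalent:*

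1. *$G_L\models_p\varphi$,*
2. *$G_L\models_t\varphi$,*
3. *$\varphi$ is CSI-separated.*

*Proof.* By Proposition 4, it suffices to find a team violating $\varphi$ when $\varphi$ is not CSI-separated. Define $H$ and $Z$ as in the previous proof, and apply Lemma 7.

For $j\notin C$, rename two spare values as $0$ and $1$. For $j\in C$, rename $e_j$ as $0$ and a different, spare value as $1$. Our team will be contained in $\{0,1\}^\Delta$. By Lemma 6, no label of an edge of $H$ contains the restriction of such a row. Thus, if a row extends the context $f$ of a statement (L2), none of the edges named in that statement belongs to $H$. By Lemma 3, it is enough that each table depend only on parents in $H$.

Let $W$ consist of the nodes $t_l$ and the members of the sets $\mathrm{an}(t_l)$. Let the bits $x_{y_k}$ range freely, and put
$$x_j=\sum_{y\in Y(j)}x_y \bmod 2\quad(j\in W),\qquad x_j=0\quad(j\notin W).$$

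For $j\in W$ we have $|Y(j)|\le2$, and the parents of $j$ in $H$ that are outside $Z$ belong to $W$. Suppose that $j$ is not one of the $y_k$. Then $Y(j)$ is empty, or equals $Y(i)$ for such a parent $i$, or is the disjoint union of $Y(i)$ and $Y(i')$ for two such parents. In each case, $x_j$ is a function of the parents in $H$.

We have $x_Z=0$ exactly when $x_{y_1}=\dots=x_{y_m}$. There are two such rows, and they differ at both $t_0$ and $t_m$. Hence they have no mixture. □

Example 1 shows that one spare value is not enough.

## 4. Complexity of the team consequences

We now show that the loss of the second spare value makes team implication intractable. Throughout this section, all variables have the same fixed outcome space $D$, which contains $0$ and $1$.

### 4.1. Gates

**Definition 10 (Gate LDAG).** A *gate* is a node with two parents, its *switch* and its *input*. The edge from the input has the label $D\setminus\{1\}$, and the edge from the switch has the empty label. In a *gate LDAG*, every node is a gate or has only empty labels on its incoming edges. Nodes of the second kind are called *plain*.

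Thus a gate ignores its input unless its switch equals $1$. Gate LDAGs are regular and maximal, and $1$ is spare. By Theorem 8, their probabilistic implication problem is in P.

We construct rows node by node. Let $r$ be a row of a team satisfying $I(G_L)$. We say that a node $j$ *may copy* $r$ in either of two situations:

- its parents have been given the values they have in $r$;
- it is a gate whose switch has been given the value it has in $r$, and this value is not $1$.

By Lemma 3, the value $r_j$ is then allowed at $j$.

A *chain* from a node $g_0$ with switches $s_1,\dots,s_k$ consists of new gates $g_1,\dots,g_k$, where $g_i$ has switch $s_i$ and input $g_{i-1}$.

**Definition 11 (Split).** Let $N$ be a gate LDAG with distinct roots $y,y'$ and disjoint sets of nodes $F\neq\emptyset$ and $S$, containing neither $y$ nor $y'$. A *split* of $N$ is a team satisfying $I(N)$, together with rows $u,v$, such that

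- (S1) $u_S=v_S$, both rows equal $1$ on $F$, $u_y=v_{y'}=1$, and $v_y\neq1\neq u_{y'}$;
- (S2) no row $w$ has $w_S=u_S$, $w_y=v_y$ and $w_{y'}=u_{y'}$.

Extend $N$ to $N^+$ by two roots $a,b$ and two chains. The chain from $a$ has as switches the nodes of $F$ followed by $y$, and ends in a gate $t$. The chain from $b$ has as switches the nodes of $F$ followed by $y'$, and ends in $t'$. Let $\varphi_N$ be the CI statement
$$X_a\perp X_b\mid X_{S\cup\{t,t'\}}.$$

**Lemma 12.** *$N^+\not\models_t\varphi_N$ if and only if $N$ has a split.*

*Proof.* Suppose that a split is given. Let $a$ and $b$ range over $\{0,1\}$. Give a new gate the value $1$ if its switch and input both equal $1$. Also give $t$ the value $1$ if its switch equals $v_y$, and $t'$ the value $1$ if its switch equals $u_{y'}$. In all other cases, a new gate has the value $0$. These tables respect the labels.

Extend $u$ by $(a,b)=(1,0)$ and $v$ by $(a,b)=(0,1)$. Both extensions have $t=t'=1$. A mixture would have $a=b=0$ and $t=t'=1$. This forces $y=v_y$ and $y'=u_{y'}$, contrary to (S2).

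Conversely, let a team satisfying $I(N^+)$ have rows $u,v$ that agree on $S\cup\{t,t'\}$ and have no mixture. Suppose that a gate in the chain from $a$ has a switch different from $1$ in $u$. In $u$, change $a$ to $v_a$, and give the gates before this one any allowed values. This gate and all later ones may copy $u$, so we obtain a mixture. Hence $u$ equals $1$ on $F\cup\{y\}$. Symmetrically, $v$ equals $1$ on $F\cup\{y'\}$.

If $v_y=1$, then $u$ and $v$ agree on all switches of the chain from $a$. Replacing the values of $a$ and of this chain in $u$ by those in $v$ would give a mixture. So $v_y\ne1$, and symmetrically $u_{y'}\neq1$. This proves (S1) for the restriction of the team to $N$.

Finally, suppose that this restriction has a row forbidden by (S2). Extend it by $a=v_a$, $b=u_b$, and any allowed values at the inner gates of the two chains. Then $t$ may copy $v$ and $t'$ may copy $u$, which again gives a mixture. □

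Note that $\varphi_N$ is never a probabilistic consequence of $N^+$. The first gates of the two chains share a switch, so there is an active trail from $a$ to $b$, and Theorem 8 applies.

Both reductions below build $N$ in the same way from a formula in disjunctive normal form (DNF) with nonempty terms. The parts are as follows.

- There are *main nodes*, including $y$, $y'$ and a node for each literal. They are the vertices of an auxiliary undirected graph $\Lambda$.
- Each edge of $\Lambda$ has a *test*, a new node whose parents are the two endpoints. A test is either a *tie*, which belongs to $S$, or a *link*, which belongs to $F$. Any parents of main nodes will be links.
- The links are the leaves of a binary tree whose edges point toward a node $o$. Its inner nodes, including $o$, are plain and belong to $F$.
- Each term has a chain from $o$ whose switches are its literals. The last gate belongs to $S$, and the others belong to $F$.

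**Lemma 13.** *Consider a split of such an $N$. Let $w$ be an assignment to the main nodes and tests that obeys the tables. Suppose that each main node has its value from $u$ or from $v$, that $w_y=v_y$ and $w_{y'}=u_{y'}$, and that $w$ agrees with $u$ on the ties. Then*

1. *some link differs from $1$ in $w$;*
2. *all literals of some term equal $1$ in $w$.*

*Proof.* A gate of a term chain may copy $u$ or $v$ if its input equals $1$, or if its switch differs from $1$. In either case it receives the value common to $u$ and $v$, which is $1$ unless the gate is last in its chain.

If all links equal $1$, the inner tree nodes may copy $u$, and then all gates of the term chains may copy $u$ or $v$. If every term has a literal different from $1$, then in every chain the corresponding gate and all later ones may copy $u$ or $v$, whatever allowed values precede them. In both cases, $w$ extends to a row forbidden by (S2). □

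To construct splits, we use *standard tables* for the tree and the term chains. An inner tree node is the conjunction of its parents. A gate equals $0$ if its switch is $1$ and its input is $0$, and equals $1$ otherwise. If all links equal $1$, then all these nodes equal $1$. If some link equals $0$ and all literals of some term equal $1$, then some node of $S$ equals $0$.

### 4.2. Bounded in-degree

**Theorem 14.** *For every fixed $D$, deciding $G_L\models_t\varphi$ is $\Pi_2^p$-hard for gate LDAGs of in-degree at most two. This holds even when $\varphi$ is a CI statement.*

*Proof.* Deciding the truth of $\Psi=\exists\vec s\,\forall\vec x\,\Phi$, with $\Phi$ in DNF, is $\Sigma_2^p$-complete [12]. By Lemma 12, it suffices to construct $N$ that has a split exactly when $\Psi$ is true.

The main nodes are roots, arranged in a sequence of blocks. The first block is $\{y\}$ and the last is $\{y'\}$. Between them is one block for each variable, consisting of its two literals. In a universal block, $x_i$ is the *entry* and $\bar x_i$ is the *exit*, and they are joined by a tie. In the other blocks, every node is both an entry and an exit. Each exit is joined by a link to each entry of the next block. All tests are plain.

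Suppose that $\Psi$ is true, and fix suitable values of $\vec s$. Make the true existential literals constantly $1$. Let the other main nodes, which we call *free*, range over $\{0,1\}$. They form a path from $y$ to $y'$ in $\Lambda$.

On the free nodes, let $u$ equal $0$ at $y'$ and at the $\bar x_i$, and $1$ elsewhere. Let $v$ be opposite to $u$ on the free nodes. A test equals $0$ if both of its parents are free, one agreeing with $u$ and the other with $v$. Otherwise it equals $1$. With the standard tables, $u$ and $v$ extend to rows that equal $1$ on $F\cup S$, and (S1) holds.

Suppose that a row $w$ contradicts (S2). The ties give $w_{\bar x_i}=1-w_{x_i}$. Since $w$ agrees with $v$ at $y$ and with $u$ at $y'$, some test on the path equals $0$, and this test must be a link. The chosen values of $\vec s$ and the values $w_{x_i}$ satisfy some term of $\Phi$, whose literals therefore all equal $1$ in $w$. So a node of $S$ equals $0$, a contradiction.

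Conversely, suppose that a split is given. Let $\Lambda'$ be the subgraph of $\Lambda$ induced by the main nodes at which $u$ and $v$ differ. Let $U$ be the component of $y$ in $\Lambda'$.

Suppose that $y'\notin U$. Give the nodes of $U$ their values in $v$, and the other main nodes their values in $u$. The rows $u$ and $v$ agree at every neighbor of $U$ outside $U$. Thus every test may copy $u$ or $v$, contradicting Lemma 13(1).

Hence $\Lambda'$ contains a path from $y$ to $y'$. This path passes through both literals of every universal variable, and at least one literal of every existential variable. Choose values of $\vec s$ so that every false existential literal lies on the path.

Now take any values of $\vec x$. Each false literal lies on the path, so it differs from $1$ in at least one of $u,v$. Let its entire block take its values from such a row. Set $y=v_y$ and $y'=u_{y'}$. Every tie may copy $u$ or $v$, and we give the links any allowed values. By Lemma 13(2), some term contains no false literal. Thus $\Psi$ is true. □

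For $K\subseteq D$, let $\mathcal C(D,K)$ be the class of LDAGs over $D$ in which every value outside $K$ is spare for every variable. These are the LDAGs whose labels can be written using wildcards and constants from $K$.

**Theorem 15 (Dichotomy).** *Fix $K\subseteq D$ and $q\ge2$, and consider the LDAGs in $\mathcal C(D,K)$ of in-degree at most $q$.*

1. *If $|D\setminus K|\ge2$, then $\models_t$ and $\models_p$ coincide and are decidable in polynomial time.*
2. *If $|D\setminus K|\le1$, then they differ, and deciding $\models_t$ is $\Pi_2^p$-complete.*

*Proof.* The first part is Theorem 9. In the second case, we may rename values so that $D\setminus\{1\}\subseteq K$. The class then contains all gate LDAGs of in-degree at most two. Theorem 14 gives hardness, and the false formulas in its proof give instances on which the two relations differ.

For membership, guess tables for all nodes and two rows $u,v$ that extend $e_C$ and agree on $S$. This guess has polynomial size. Then verify universally that every pair of rows meets the condition of Lemma 3 for each of the polynomially many statements (L2), and that no row is a mixture of $u$ and $v$. Thus non-implication is in $\Sigma_2^p$. □

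### 4.3. Unbounded in-degree

Without a degree bound, the tables of plain nodes can have exponential size. With three values available, they need not be guessed.

**Theorem 16.** *For fixed $D$ with $|D|\ge3$, deciding $G_L\models_t\varphi$ for gate LDAGs is $\Pi_2^p$-complete.*

*Proof.* Only membership remains. For $u,v\in D^\Delta$, let $\gamma_j$ be the first value of $D$ outside $\{u_j,v_j\}$. Define
$$R_j(\pi)=\{r_j : r\in\{u,v\},\ \pi\sim_j r_{\Pi_j}\}$$
if this set is nonempty, and $R_j(\pi)=\{\gamma_j\}$ otherwise. The generated team $T(u,v)$ satisfies $I(G_L)$ and contains $u$ and $v$. Membership in it is decidable in polynomial time.

Let $T$ be any team that satisfies $I(G_L)$ and contains $u,v$. Given $w\in T(u,v)$, we construct a row of $T$ that agrees with $w$ wherever $w_j\neq\gamma_j$. At such a node, $w_j=r_j$ and $w_{\Pi_j}\sim_j r_{\Pi_j}$ for some $r\in\{u,v\}$. So either $w$ agrees with $r$ on all parents of $j$, or $j$ is a gate and they agree on a switch value other than $1$. These parents do not carry their $\gamma$-values in $w$. By induction, the new row agrees with $w$ on them, and $j$ may copy $r$. At the other nodes, choose any allowed values.

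It follows that if $u,v$ have a mixture in $T(u,v)$, they have one in $T$. Hence $G_L\not\models_t\varphi$ exactly when there are $u,v$, extending $e_C$ and agreeing on $S$, such that no $w\in T(u,v)$ is a mixture. This is a $\Sigma_2^p$ condition. □

The proof uses the third value to signal that a parent configuration is equivalent to neither $u$ nor $v$. For binary variables no such signal is available, and the problem becomes harder.

**Theorem 17.** *For $D=\{0,1\}$, deciding $G_L\models_t\varphi$ for gate LDAGs is coNEXP-complete. Hardness holds even when $\varphi$ is a CI statement.*

*Proof.* A counterexample team has at most $2^n$ rows and can be guessed and checked in exponential time. This gives membership.

For hardness, we use dependency quantified Boolean formulas. An instance is a formula $\Phi(p_1,\dots,p_l)$ whose variables are declared universal or existential, with a set $J_i$ of universal variables for each existential $p_i$. It is true if there are functions $f_i$ of the variables in $J_i$ such that setting $p_i=f_i$ makes $\Phi$ true for all values of the universal variables. Deciding truth is NEXP-complete [13].

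We may assume that $\Phi$ is in DNF. Indeed, introduce a universal variable for each subformula, belonging to no $J_i$. Replace $\Phi$ by the assertion that some new variable disagrees with the value computed from its immediate subformulas, or that the variable for $\Phi$ is true.

Let $\Lambda$ be the path
$$y=c_0,\ p_1,\ [h_1],\ \bar p_1,\ c_1,\ \dots,\ c_{l-1},\ p_l,\ [h_l],\ \bar p_l,\ c_l,\ y',$$
where $h_i$ is present only if $p_i$ is existential. The tests are as follows.

- The test $z_i$ on $\{c_{i-1},p_i\}$ is a link. It is a gate with switch $p_i$.
- The test $\bar z_i$ on $\{\bar p_i,c_i\}$ is a link. It is a gate with switch $\bar p_i$.
- The test $z_*$ on $\{c_l,y'\}$ is a plain link.
- All other tests are plain ties.

The node $h_i$ is plain, and its parents are $z_*$ and the $z_k$ with $p_k\in J_i$. All other main nodes are roots. The graph is acyclic because the parents of links are roots. We use the terms of $\Phi$ together with the one-literal terms $c_1,\dots,c_l$. By Lemma 12, it suffices to show that $N$ has a split exactly when the instance is true.

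*From functions to a split.* Let the roots range over $\{0,1\}$. On the main nodes, let $u$ equal $0$ at $y'$ and at the $\bar p_i$, and $1$ elsewhere. Let $v$ be opposite to $u$ on the main nodes.

A tie equals $1$ if its parents both agree with $u$ or both agree with $v$, and equals $0$ otherwise. A link equals $0$ if its left parent on the path agrees with $v$ and its right parent agrees with $u$, and equals $1$ otherwise. The gates $z_i$ and $\bar z_i$ then equal $1$ whenever their switches are $0$, so their labels are respected.

If $z_*=1$, allow both values at $h_i$. If $z_*=0$, require
$$h_i=f_i\big((1-z_k)_{p_k\in J_i}\big).$$
With the standard tables, $u$ and $v$ extend to rows that equal $1$ on $F\cup S$, and (S1) holds.

Suppose that a row $w$ contradicts (S2). Somewhere on the path, a node agreeing with $v$ is followed by one agreeing with $u$. Their test equals $0$, so it is a link. The one-literal terms now force $c_1=\dots=c_l=0$, and we also have $c_0=y'=0$. Therefore $z_*=0$, and $z_k=1-p_k$ for every $k$. Each $h_i$ thus has the value prescribed by $f_i$.

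The ties give $\bar p_i=1-p_i$ for all $i$, and $p_i=h_i$ for existential $p_i$. Hence all literals of some term of $\Phi$ equal $1$. So a node of $S$ equals $0$, a contradiction.

*From a split to functions.* Cut $\Lambda$ at an edge. Give the roots on the left their values in $v$, and those on the right their values in $u$. Suppose that the test on the cut edge may copy $u$ or $v$ when its parents are assigned by this rule. Then all links may take the value $1$. Each $h_i$ may therefore copy the row belonging to its side of the cut, and all ties may copy as well. This contradicts Lemma 13(1).

The supposition holds in each of the following cases:

- $u$ and $v$ agree at the left endpoint of the cut edge;
- the test is $z_i$, and $u_{p_i}=0$;
- the test is $\bar z_i$, and $v_{\bar p_i}=0$.

So none of these cases occurs. Together with (S1), this shows that $u$ and $v$ differ at all main nodes, and that $(p_i,\bar p_i)$ equals $(1,0)$ in $u$ and $(0,1)$ in $v$. Since $D$ is binary, each value of $h_i$ occurs in exactly one of $u,v$.

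Fix a default allowed value for every node and parent configuration. Set $c_0,\dots,c_l$ and $y'$ to $0$, so that $y=v_y$ and $y'=u_{y'}$. Given values of the universal variables, assign their literals accordingly. Each such pair of literals agrees with $u$ or with $v$.

Give default values to $z_*$ and to the $z_k$ with $p_k$ universal, and then to the $h_i$. The resulting value of $h_i$ depends only on the variables in $J_i$. Give $(p_i,\bar p_i)$ its values from the row, $u$ or $v$, that has this value of $h_i$. The value of $p_i$ so obtained defines a function $f_i$ of the variables in $J_i$.

All ties may now copy $u$ or $v$, and we give the remaining links their default values. By Lemma 13(2), all literals of some term equal $1$. Since every $c_i$ is $0$, this is a term of $\Phi$. Thus the functions $f_i$ witness the truth of the instance. □

By the nondeterministic time hierarchy theorem, the problem in Theorem 17 is not in coNP. Hence, without any complexity assumption, no criterion whose failures have polynomial-time checkable certificates characterizes the team consequences of binary gate LDAGs. Active trails in context-specific graphs are certificates of this kind.

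The theorem also limits axiomatizations. Call a calculus *elementary* if its lines are CSI statements over the variables of the given LDAG, and one can decide whether a statement follows in one step from premises in a given set in time $2^{\mathrm{poly}(|G_L|)}$. The system of [1] is elementary.

**Corollary 18.** *Unless EXP = NEXP, no elementary calculus is sound and complete for the team consequences of binary gate LDAGs.*

*Proof.* There are at most $6^n$ CSI statements over $n$ binary variables. The derivable ones can therefore be computed in exponential time. Now apply Theorem 17. □

## 5. Conclusion

We compared the relational and probabilistic consequences of an LDAG. Every probabilistic consequence is a team consequence, but the converse fails already with five binary variables and two labels. One spare value per variable makes CSI-separation complete for distributions, and two make it complete for teams. Gate LDAGs lie between these thresholds. Their probabilistic consequences are decidable in polynomial time, while the team problem is $\Pi_2^p$-complete or coNEXP-complete, as shown in Table 1.

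Our dichotomy classifies labels by the constants they may mention. We have not classified arbitrary fixed families of labels. It also remains open whether the team consequences of an LDAG have a natural complete calculus that uses auxiliary variables, a possibility that Corollary 18 does not exclude.
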